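# Shortest Queue First with TCP and heavy-tailed streams: starvation and knapsack laws for large buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shortest Queue First (SQF) with longest queue drop is meant to protect UDP streams from TCP without packet marking. Fluid analysis supports this for a constant rate stream and leaves bursty streams open. We study a slotted link with a shared buffer of size $B\to\infty$, random tie-breaking, and any fixed number of streams and TCP flows. The streams are independent. Stream $i$ has a rate $\lambda_i$ below capacity and i.i.d. bursts with a regularly varying tail of index $\alpha_i>1$. The TCP flows have no propagation delay, detect losses at once, and raise their window $W$ by a multiple of $W^{-\kappa}$ per packet served.

We find two regimes. For $0<\kappa\le1$, which includes Reno, a single TCP flow leaves at most one stream protected at a time, however light the streaming load. Against Reno, the throughput of a stream with $\alpha_i<2$ tends to zero even if it is the only stream. For $\kappa=0$, as in Scalable TCP, and if no set of rates adds up exactly to the capacity, SQF solves a knapsack problem with weights $\lambda_i$ and values $\alpha_i-1$. The loss exponent of a stream is then its marginal contribution to the optimum. We determine the stream throughputs in the first regime, and the loss rates in the second, up to constant factors.

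## 1 Introduction

### 1.1 Implicit service differentiation

An SQF scheduler keeps one virtual queue per flow in a shared memory and serves the shortest nonempty one. When the memory is full, longest queue drop (LQD) [4] discards from the longest. Bulk transfers build queues and streams mostly do not, so streams should obtain priority without being identified. Experiments on residential access lines support this expectation [2, 3].

Carofiglio and Muscariello [1] gave it an analytical basis. In their fluid model, a constant rate stream facing a TCP flow loses nothing in steady state, even above the fair rate. They close by asking what burstiness does to this property in a stochastic model. We answer that question for heavy-tailed bursts and large buffers.

### 1.2 Previous Models

Guillemin and Simonian [5] analyze SQF for two queues with Poisson arrivals, and obtain workload tails for exponential service times. Atar and Cohen [6] treat any number of Markovian queues at critical load and prove convergence to a Walsh Brownian motion. These models have infinite buffers and no congestion control.

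For longest-queue scheduling, Shpiner and Keslassy [7] find temporary starvation of TCP flows. Jagannathan et al. [8] quantify the harm that a heavy-tailed flow does to a light-tailed one.

A knapsack problem with values $\alpha_i-1$ already appears in the work of Zwart, Borst and Mandjes [9]. There it identifies the on-off flows most likely to cause a large workload in a stable queue. Here it identifies the flows that a scheduler serves. Our proof adapts the weak reversibility idea of Hajek [10]. Truncating heavy-tailed increments at a small multiple of $B$ is a standard device, see [11].

To our knowledge, no earlier analysis of SQF determines loss rates or throughputs with random bursts, a finite shared buffer and reactive sources.

### 1.3 Contribution

We show that the congestion control of the competing flows decides whether SQF protects bursty streams. Sec. 2 describes the mechanism informally and Sec. 3 defines the model. Sec. 4 proves two laws for this model as $B\to\infty$.

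- *Classic TCP* ($0<\kappa\le1$). The delivered fractions of all streams add up to at most $1+o(1)$. Stream $i$ has throughput $B^{\alpha_i-E+o(1)}$, where $E=\max(1+\kappa,\alpha_1,\dots,\alpha_n)$.
- *Scalable TCP* ($\kappa=0$, with no set of streams exactly at capacity). Stream $i$ has loss rate $B^{-(V-V_i)+o(1)}$. Here $V$ is the knapsack optimum and $V_i$ is the optimum without $i$.

Sec. 5 evaluates the formulas on examples, and Sec. 6 discusses their consequences and limits. Four auxiliary results are proved in the appendices.

## 2 Preliminary remarks

This section is heuristic and is not used in the proofs.

Consider one stream and one Reno flow. A burst of order $B$ makes the two queues equal. The Reno flow halves its window, so its queue may become the shorter one. It then has priority until the window has grown back, which takes about $B^2$ slots. Such bursts come about every $B^{\alpha}$ slots. For $\alpha<2$, the stream is therefore waiting almost all the time.

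Now add a second stream whose queue is short. Reno needs about $B$ slots for each of the last packets that separate it from the waiting stream. Meanwhile a small burst of the second stream overflows the buffer, and Reno halves again. The protected stream thus keeps the other one locked out.

With a scalable window rule, the last packets take a bounded time, so a waiting stream can return. Two questions follow:

i) how much throughput survives the lock-out?

ii) when there is no lock-out but the streams do not all fit, which ones does SQF keep?

## 3 Stochastic Model

A link sends one packet per slot. It is shared by $n\ge1$ streams and $M\ge1$ long-lived TCP flows, and $N=n+M$. The queue of flow $k$ at time $t$, meaning the end of slot $t$, is $Q_k(t)$. The total occupancy is at most $B$.

### 3.1 Assumptions

- *UDP sources.* Stream $i$ brings a burst of $A_i(t)\in\{0,1,\dots\}$ packets in slot $t$. The bursts are independent, and their laws depend only on $i$. The mean $\lambda_i$ lies in $(0,1)$, so $P(A_i=0)>0$. The tail $P(A_i>x)$ is regularly varying with index $-\alpha_i$, where $\alpha_i>1$.
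- *TCP sources.* Flow $e$ has a real window $W_e$ and parameters $a_e\in(0,1]$ and $\beta_e\in(0,1)$. The exponent $\kappa\in[0,1]$ is common to all TCP flows. Propagation delay is neglected, so all packets in flight are queued. Loss detection is instantaneous, as in the analysis of [1].
- *Ties.* Every tie in service or dropping is broken uniformly at random.

Put $q_i=P(A_i>B)=B^{-\alpha_i+o(1)}$ and $p_i=Bq_i\to0$. Regular variation and Karamata's theorem [15] give, for fixed $\varepsilon>0$,
$$P(A_i>\varepsilon B)\asymp q_i,\qquad E[A_i;A_i>B]\asymp E(A_i-B)^+\asymp p_i. \tag{1}$$

Throughout, $B$ is large. The positive constants $c,C$ may change from line to line. They, and the constants in $\asymp$ and $O(\cdot)$, depend neither on $B$ nor on the starting state.

### 3.2 Source equations and queue discipline

Each slot has three stages.

1. *Service.* One packet leaves a shortest nonempty queue. If it belongs to TCP flow $e$, then
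$$W_e\leftarrow W_e+a_eW_e^{-\kappa}.$$
2. *Arrivals.* Stream $i$ adds $A_i(t)$ packets. TCP flow $e$ adds $(\lfloor W_e\rfloor-Q_e)^+$ packets.
3. *Drops.* While the total exceeds $B$, one packet is dropped from a longest queue. Afterwards, each TCP flow that lost a packet sets
$$W_e\leftarrow\beta_eQ_e.$$

The increase rule is that of the binomial family [12]. Reno has $\kappa=1$, $a_e=1$, $\beta_e=1/2$, and Scalable TCP [13] has $\kappa=0$. Borrowing the terms of [14], we call $\kappa>0$ *classic* and $\kappa=0$ *scalable*.

Each TCP flow starts as it would after a loss, with $Q_e\ge\lfloor B/N\rfloor$ and $W_e=\beta_eQ_e$. Windows then take finitely many values, so $(Q,W)$ is a finite Markov chain. Our results hold for every stationary law of this chain. It is enough to prove them for the ergodic ones.

| Symbol | Meaning |
|---|---|
| $\overline X_i$, $\overline L_i=\lambda_i-\overline X_i$ | Stationary throughput and loss rate of stream $i$ |
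| $Q_S$, $A_S$, $\lambda(S)$ | Sums over a set $S$ |
| $A_S(s,t]$ | Arrivals of $S$ in slots $s+1,\dots,t$ |
| $R_S(t)=(R_S(t-1)-1)^++A_S(t)$ | Backlog of $S$ alone on the link, with unlimited buffer and $R_S(0)=0$ |
| $h=\lfloor B/N\rfloor$ | Equal share of the buffer |
| $b=\lfloor h\min_e\beta_e\rfloor$ | Lower bound on TCP queues |
| $\rho=b^{-\kappa}$ | Upper bound on a window increment |
| $T=B^{1+\kappa}$ | Time scale of window recovery |

*Table 1: Notation.*

**Observation 3.1.**

(a) If flow $k$ loses a packet, then at the end of that slot the buffer is full and no queue exceeds $Q_k+1$. Hence $Q_k\ge\lfloor Q_S/|S|\rfloor$ for every set of flows $S\ni k$. In particular, drops never leave the affected queue below $h$.

(b) A TCP flow always has $Q_e\ge\lfloor W_e\rfloor\ge b$. In a period without loss, $Q_e$ changes only when $e$ is served. It falls by one per service until it equals $\lfloor W_e\rfloor$. It then stays equal to $\lfloor W_e\rfloor$ and rises by at most one per service. In such a period, $e$ is therefore served at most $CxB^\kappa$ times with $Q_e$ in a given interval of length $x\ge1$, and at most $CT$ times in all.

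(c) The quantity $\max(Q_e,W_e)$ grows by at most $\rho$ per slot. So $Q_e(t)\le Q_e(s)+1+\rho(t-s)$ for $s\le t$.

Call a state *level* if all $N$ queues are at least $h$. In a level state, all queues are below $h+N$ and the shortest equals $h$.

## 4 Analytical results

### 4.1 Classic TCP: at most one stream is protected

Define
$$\Gamma=B^{1+\kappa}+\sum_{k=1}^n\frac1{q_k},\qquad \Gamma_i=\Gamma-\frac1{q_i}.$$
A quantity is *negligible* if it is $O(B^{-r})$ for every $r$.

**Theorem 4.1.** *Let $0<\kappa\le1$. The stationary probability that two streams both have queues below $h$ is negligible. Moreover,*
$$\overline X_i\asymp\frac1{q_i\Gamma},\qquad \overline L_i\le C\,\frac{\Gamma_i}{\Gamma},\qquad \sum_{i=1}^n\frac{\overline X_i}{\lambda_i}\le1+o(1).$$

*Proof.* An *excursion* is a maximal run of times at which some stream queue is below $h$. The remaining times form the *gaps*. A slot is assigned to a gap or an excursion according to the state at its start. A *cycle* is a gap together with the following excursion.

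In a gap, a stream can be served only in a level state and with queue exactly $h$. An excursion begins precisely when such a stream has no arrival in that slot. We call this stream the *owner*. The excursion is *spoiled* as soon as another stream is served in it. Until then, all other streams have queues at least $h$.

We show **1)** that spoiling is negligible, **2)** that an excursion often lasts of order $1/q_i$, and **3)** that the mean cycle length is of order $\Gamma$. Step **4)** derives the formulas.

**1)** Let an excursion with owner $i$ begin at time $1$, and condition on the past. Put $\ell=\lceil\log^2B\rceil$ and $\ell'=\lfloor B^{\kappa/2}\rfloor$. Since $\kappa>0$, we have $\rho\ell\le\rho\ell'\le1$.

Suppose the excursion is first spoiled in slot $t+1$. Then $Q_i(t)=0$, since otherwise $i$ would have priority over the other streams. Stream $i$ has lost nothing since time $1$, so $t\ge h$. We show that the following two properties cannot both hold.

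- (G1) Every stream $k\ne i$ brings at least $\lambda_ku/2$ packets in every interval of $u\ge\ell$ slots within $(1,t]$.
- (G2) Stream $i$ has a burst of at least $N\ell$ packets in $(t-\ell',t]$.

Assume (G1). Fix a stream $k\ne i$, a TCP flow $e$ and a time $v\in[1,t]$. Let $s$ be the last slot in $(1,v]$ in which $k$ loses a packet, or $s=1$ if there is none. Then $Q_k(s)\ge Q_e(s)-N$, either by Observation 3.1(a) or because the state at time $0$ is level. Stream $k$ has neither service nor loss in $(s,v]$, so Observation 3.1(c) gives
$$Q_k(v)-Q_e(v)\ge A_k(s,v]-N-1-\rho(v-s). \tag{2}$$
The right side is positive if $v-s\ge\ell$, and it is at least $-N-2$ in every case.

Take $v=t$, and let $k$ be the stream served in slot $t+1$. Since $Q_k(t)\le Q_e(t)$, we have $t-s<\ell$. Thus $k$ lost a packet in slot $s$, and $Q_i(s)\le\ell$. Apply Observation 3.1(a) to the flows other than $i$. With $g=B/(N-1)$, every TCP flow satisfies
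$$Q_e(t)\ge Q_k(t)\ge Q_k(s)\ge g-\ell-1.$$

By Observation 3.1(c), all TCP queues are at least $g-\ell-3$ at every time $v\in(t-\ell',t]$. By (2), all streams other than $i$ then have queues at least $g-\ell-N-5$. Consequently
$$A_i(v)\le Q_i(v)\le(N-1)(\ell+N+5)<N\ell$$
throughout $(t-\ell',t]$, and (G2) fails.

By Proposition A.1(a), (G1) fails with probability at most $nt^2e^{-c\ell}$. Property (G2) fails with probability at most $\exp(-\ell'\ell^{-\alpha_i-1})$. The sum of these bounds over $t\le B^{\alpha_i+1}$ is negligible. A burst $A_i>B$ ends an unspoiled excursion, and the probability of no such burst in $B^{\alpha_i+1}$ slots is also negligible. Hence spoiling has negligible probability.

Any excursion ends when all streams have bursts larger than $B$ in the same slot. The mean wait for this event is $\prod_k1/q_k$, which is polynomially bounded. The expected number of slots of an excursion from its spoiling onwards is therefore negligible. This proves the first assertion. It also bounds the mean length of an excursion of $i$ by $C/q_i$.

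**2)** Call an excursion of $i$ *long* if both $i$ and the TCP flows taken together are served at least $c_0/q_i$ times in it. We claim that, for a small constant $c_0$, an excursion is long with probability at least $c$, given the past at its start.

By Proposition A.1(c), with probability at least $c$ the queue of $i$ goes from $h-1$ to $0$ without reaching $h$. It is served throughout, because all other queues remain at least $h$. From then on it evolves as $R_{\{i\}}$, until it reaches $b$ or the excursion is spoiled.

By Proposition A.1(c,d), with probability at least $1/3$ the process $R_{\{i\}}$ stays below $b$ for $c/q_i$ slots, and is both zero and nonzero in fixed positive fractions of them. In an unspoiled excursion, a TCP flow is served whenever $i$ is empty. The claim follows from step 1.

**3)** Let $\nu$ be the number of cycles per slot. The states at the ends of excursions form a finite Markov chain. Hence bounds on conditional means per cycle also hold for long-run averages.

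By Proposition B.1, from any time in a gap there is probability at least $c$ that the next excursion starts within $CT$ slots and has a prescribed owner. So a gap has mean length at most $CT$. With steps 1 and 2, this gives
$$c\sum_k1/q_k\le1/\nu\le C\Gamma. \tag{3}$$

It remains to prove $1/\nu\ge cT$. Let $t_0$ be the level time just before an excursion. Put $\beta=\max_e\beta_e$, $\gamma=(1-\beta)/4$ and $T'=\gamma h/\rho\asymp T$. Up to time $t_0+T'$, TCP queues are at most $h+N+\gamma h$. A TCP flow that loses a packet in this interval therefore satisfies
$$W_e\le\beta(h+N+\gamma h)+\gamma h<h-1 \tag{4}$$
for the rest of the interval.

With probability at least $c$, this excursion and the next $M$ are all long. Let $t_1$ be the first level time after them. It precedes any further excursion.

Some TCP flow loses a packet in $(t_0,t_1]$. Suppose not. In each long excursion, some TCP flow is served at least $c/\max_kq_k$ times, a number whose ratio to $B$ tends to infinity. One flow $e$ does so in two of the $M+1$ excursions. After the first of the two, $Q_e=\lfloor W_e\rfloor$, by Observation 3.1(b). This value is at least $h$ when the second begins. Since $\kappa\le1$, it grows by more than $N$ during the second. Hence $Q_e(t_1)>h+N$, which is impossible in a level state.

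Let $e$ now be a flow that lost a packet in $(t_0,t_1]$, and apply Proposition B.1 at $t_1$. With probability at least $c$, flow $e$ is served at queue length $h$ before another excursion begins. If this happens before $t_0+T'$, then (4) keeps $Q_e<h$ until $t_0+T'$, and no excursion can begin in the meantime.

Thus, with probability at least $c$, the starts of two excursions that are $M+1$ apart differ by at least $T'-1$. Together with (3), this gives
$$\nu\asymp1/\Gamma. \tag{5}$$

**4)** In a gap, each service of a stream starts an excursion with probability at least $c$. So a gap contains $O(1)$ such services on average. By steps 1 to 3, the mean number of services of $i$ per cycle is of order $1/q_i$. Now (5) gives the formula for $\overline X_i$.

Let $\phi_i$ be the fraction of slots that start in a not yet spoiled excursion of $i$. Packets of $i$ arrive in these slots at rate $\lambda_i\phi_i$. In a run of such slots, $i$ can lose packets only in the last one, and its queue is below $h$ at the start of each. Arrivals in last slots have rate at most $B\nu+E[A_i;A_i>B]$. Outside these runs, $i$ is served $O(1)$ times per cycle on average. By (1),
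$$\lambda_i\phi_i-C(B\nu+p_i)\le\overline X_i\le\lambda_i\phi_i+CB\nu.$$

Since $\sum_i\phi_i\le1$ and $B\nu\to0$, the bound on the sum follows. Finally, $1-\phi_i\le C\nu\Gamma_i$, $B\le\Gamma_i$, and $\Gamma_i/\Gamma\ge p_i/(1+p_i)$. These give the bound on $\overline L_i$. ∎

**Corollary 4.2.** *Let $0<\kappa\le1$ and $E=\max(1+\kappa,\alpha_1,\dots,\alpha_n)$. Then*
$$\overline X_i=B^{\alpha_i-E+o(1)}.$$
*If $\alpha_i$ exceeds $1+\kappa$ and all the other indices, then $\overline X_i\to\lambda_i$ and the other stream throughputs tend to zero. If all indices are below $1+\kappa$, all stream throughputs tend to zero.*

### 4.2 Scalable TCP: the knapsack law

Call a set $S$ of streams *feasible* if $\lambda(S)<1$, and let $\mathcal F$ be the family of feasible sets. Define
$$w(S)=\prod_{k\in S}\frac1{p_k},\qquad G=\sum_{S\in\mathcal F}w(S),\qquad G_i=\sum_{S\in\mathcal F,\ i\notin S}w(S).$$
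For large $B$, the weight $w$ is strictly increasing under inclusion.

**Theorem 4.3.** *Let $\kappa=0$, and assume $\lambda(S)\ne1$ for every set $S$ of streams. Then, for every stream $i$,*
$$\overline L_i\asymp G_i/G.$$

*Proof.* We **1)** define the set of streams currently admitted by SQF, **2)** estimate its stationary law, and **3)** deduce the loss rates.

**1)** Fix $\theta>0$ with $(n+1)^{n+1}\theta B<b$ for large $B$. Put $r=2+\sum_k\alpha_k$, and take $\varepsilon<\theta$ from Proposition C.1. A burst is *big* if it exceeds $\varepsilon B$.

A stream enters the *admitted set* $Z(t)$ whenever its queue is empty. It leaves in the first later slot in which it has a big burst or its queue ends above $\theta B$. An exit without a big burst is *forced*. We work with a stationary version of the finite chain $(Q,W,Z)$ that extends the given law.

Call a state *normal* if $Q_S\ge b$ for every infeasible $S$. By Proposition C.1(a), the state is normal except with probability $Ce^{-cB}$. In a normal state, $Z(t)$ is feasible.

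Each forced exit of $i$ ends a distinct period of nonzero queue, which starts with $0<Q_i\le\varepsilon B$ and contains no big burst of $i$. By Proposition C.1, forced exits have rate $O(B^{-r})$.

**2)** Put $\pi(S)=P(Z(t)=S)$, $\mu(S)=\pi(S)/w(S)$ and $\mu^*=\max_{\mathcal F}\mu$. We prove that
$$\mu^*\asymp1/G,\qquad \mu(Y)\asymp1/G\quad\text{for every maximal }Y\in\mathcal F. \tag{6}$$
Since $\sum_{\mathcal F}\pi\to1$, we have $\mu^*\ge1/(2G)$. Also $G\le B^{r-2}$, so $B^{-r}=o(\mu^*/B)$.

Take any sequence of buffers $B\to\infty$ and stationary laws along which all ratios $\mu(S)/\mu^*$ converge. Let $\mathcal M$ consist of the sets with a positive limit and all their subsets. We claim that $\mathcal M=\mathcal F$.

Suppose not. Then there are *boundary pairs* $(Z,j)$, with $Z\in\mathcal M$ and $Z\cup\{j\}\in\mathcal F\setminus\mathcal M$. Choose one with the largest $w(Z)$, and pass to a subsequence on which this choice is fixed. By stationarity, the admitted set enters and leaves $\mathcal M$ at the same rate $\Phi$.

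*Entrances.* Consider a transition into $\mathcal M$ from $S\in\mathcal F\setminus\mathcal M$, with no forced exit. The streams that leave form a nonempty set $D$ with $S\setminus D\in\mathcal M$, and all of them have big bursts. Adding the elements of $D$ back one at a time produces a boundary pair, so $w(S\setminus D)\le w(Z)$. The rate of such transitions is at most
$$C\pi(S)\prod_{k\in D}q_k\le\frac CB\,\mu(S)\,w(S\setminus D)=o\!\left(\frac{\mu^*w(Z)}B\right).$$
Forced exits and infeasible sets contribute $O(B^{-r})$. Hence $\Phi=o(\mu^*w(Z)/B)$.

*Exits.* Let $Y\supseteq Z$ be a maximal element of $\mathcal M$, so that $\pi(Y)\ge c\mu^*w(Y)$. Start from a normal state with admitted set $Y$. There are two cases.

- *$Y$ is not maximal in $\mathcal F$.* Then $Y$ belongs to a boundary pair, and the choice of $Z$ forces $Y=Z$. By Proposition D.1(i–iii), with probability at least $c$, all queues of some set $Z\cup\{j'\}$ with $j'\notin Z$ are empty together within $CB$ slots. The admitted set then strictly contains $Y$, so it is outside $\mathcal M$.
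- *$Y$ is maximal in $\mathcal F$.* Apply Proposition D.1(i) to $Y$, then (iv) once for each stream of $Y\setminus Z$, then (ii) and (iii) with the stream $j$. All queues of $Z\cup\{j\}$ are then empty together within $CB$ slots, with probability at least $c\,w(Z)/w(Y)$. Again the admitted set is outside $\mathcal M$.

In both cases, the stationary probability of an exit within $CB$ slots is at least $c\mu^*w(Z)$. Thus $\Phi\ge c\mu^*w(Z)/B$, a contradiction.

So $\mathcal M=\mathcal F$ along every such sequence. It follows that $\mu(Y)\ge c\mu^*$ for all maximal $Y$. Taking the $Y$ of largest weight gives $1\ge\pi(Y)\ge c\mu^*G$, which completes (6).

**3)** *Upper bound.* Stream $i$ loses packets only in slots at whose end it is not admitted. The losses in a run of such slots are at most $B$ plus the arrivals during the run. Runs begin at rate $O(q_i)$. Arrivals in their first slots have rate at most $O(Bq_i)+E[A_i;A_i>B]$. Arrivals in their other slots have rate at most $\lambda_iP(i\notin Z(t))$. By (1) and (6),
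$$\overline L_i\le C(G_i/G+p_i).$$
Removing $i$ from a feasible set leaves it feasible, so $G\le G_i(1+1/p_i)$. Hence $p_i\le2G_i/G$.

*Lower bound.* Let $Y$ have the largest weight among feasible sets without $i$, so that $G_i\asymp w(Y)$. If $Y\cup\{i\}$ is feasible, then $G_i/G\le Cp_i$. In this case $\overline L_i\ge E(A_i-B)^+\ge cp_i$ is enough.

Otherwise $Y$ is maximal, and $\pi(Y)\asymp G_i/G$. Choose a constant $K$ with $K(\lambda(Y)+\lambda_i-1)>2$. Given $Z(0)=Y$, with probability tending to one, the streams of $Y\cup\{i\}$ bring at least $(K+2)B$ packets in $KB$ slots and have no big burst. A forced exit in these slots has unconditional probability $O(B^{1-r})=o(\pi(Y))$.

Outside these exceptional events, $Y$ stays admitted and loses nothing. At most $KB$ packets are served and at most $B$ are stored, so $i$ loses at least $B$. Hence $KB\,\overline L_i\ge B\pi(Y)/2$. ∎

**Corollary 4.4.** *Under the assumptions of Theorem 4.3, let*
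$$V=\max_{S\in\mathcal F}\sum_{k\in S}(\alpha_k-1),\qquad V_i=\max_{S\in\mathcal F,\ i\notin S}\ \sum_{k\in S}(\alpha_k-1).$$
*Then $\overline L_i=B^{-(V-V_i)+o(1)}$. If the first maximum is attained by a single set $S^*$, then $\overline L_i\to0$ for $i\in S^*$ and $\overline L_i\asymp1$ for $i\notin S^*$. If all streams are feasible together, then $\overline L_i\asymp p_i$.*

*Proof.* We have $G=B^{V+o(1)}$ and $G_i=B^{V_i+o(1)}$. If $S^*$ is unique, then $G\asymp w(S^*)$, and $G_i\ge w(S^*)$ for $i\notin S^*$. If every set is feasible, then $G_i/G=p_i/(1+p_i)$. ∎

## 5 Numerical examples

Table 2 evaluates the two theorems for Pareto tails, $q_i\asymp B^{-\alpha_i}$. The entries hold for any fixed number $M\ge1$ of TCP flows.

| Rates | Indices | Scalable TCP ($\kappa=0$) | Reno ($\kappa=1$) |
|---|---|---|---|
| $0.1$ | $1.5$ | $\overline L_1\asymp B^{-1/2}$ | $\overline X_1\asymp B^{-1/2}$ |
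| $0.1,\ 0.1,\ 0.1$ | $3,\ 4,\ 5$ | $\overline L_i\asymp B^{-2},\ B^{-3},\ B^{-4}$ | $\overline X_1\asymp B^{-2}$, $\overline X_2\asymp B^{-1}$, $\overline L_3=O(B^{-1})$ |
| $0.6,\ 0.45,\ 0.45$ | $4,\ 3,\ 3$ | $\overline L_1\asymp1$, $\overline L_2\asymp\overline L_3\asymp B^{-1}$ | $\overline L_1=O(B^{-1})$, $\overline X_2\asymp\overline X_3\asymp B^{-1}$ |

*Table 2: The same streams against two kinds of TCP.*

In the first row, a growing buffer sends the loss rate to zero against Scalable TCP, but sends the throughput to zero against Reno. In the second, Reno starves two streams although the three together need only 30% of the link. In the third, changing the TCP variant exchanges the protected and unprotected streams.

## 6 Discussion and Conclusions

***Classic TCP.*** The protection found in [1] for a constant rate stream does not extend to heavy-tailed streams in our model. By reducing its window, a TCP flow acquires priority, and by recovering slowly it keeps that priority. The stream rates do not enter the exponents of Corollary 4.2. Limiting the streaming load therefore does not remove the asymptotic starvation.

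***Scalable TCP.*** If the streams fit together, each has loss of order $E(A_i-B)^+$. No policy with a buffer of size $B$ achieves a smaller order. In overload, SQF acts as an admission controller that maximizes $\sum(\alpha_i-1)$ under the capacity constraint, although it observes only queue lengths. It may reject the stream with the lightest tail, as the third row of Table 2 shows.

***Scope.*** The results are asymptotic in $B$ for a fixed number of flows. We have not estimated the constants or run simulations, so we make no claim about the buffer size at which the lock-out becomes visible. Light-tailed or correlated bursts, propagation delays, timeouts and mixtures of different exponents $\kappa$ are not covered.

## Appendix A: Auxiliary result 1

**Proposition A.1.** *Let $S$ be a set of streams and $i$ a stream.*

*(a) If $m<\lambda(S)$, then $P(A_S(0,u]\le mu-x)\le e^{-c(u+x)}$ for all $u,x\ge0$.*

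*(b) Given $\eta,r>0$, every sufficiently small $\varepsilon>0$ has the following property. With probability $1-O(B^{-r})$,*
$$\sum_{t\le u}A_i(t)\mathbf 1\{A_i(t)\le\varepsilon B\}\le\lambda_iu+\eta B\quad\text{for all }u\le B.$$

*(c) Let $\lambda(S)<1$. The walk $A_S(0,u]-u$ tends linearly to $-\infty$, and with positive probability it never exceeds $0$. The return time of $R_S$ to zero has finite mean. Almost surely, the fraction of time that $R_S$ spends at zero tends to $1-\lambda(S)$, and $\max_{t\le u}R_S(t)=o(u)$.*

*(d) For some $c>0$, $R_{\{i\}}$ stays below $b$ up to time $c/q_i$ with probability at least $1/2$.*

*Proof.* Part (a) is Chernoff's bound, since $Ee^{-s(A_S-m)}<1$ for small $s>0$. Part (c) collects standard consequences of the law of large numbers, Wald's identity and $P(A_S=0)>0$.

For (b) we use Bennett's inequality [16] in maximal form. For independent centered variables bounded above by $y$, with total variance at most $v$, the largest partial sum exceeds $x$ with probability at most $(ev/(xy))^{x/y}$. Take $1<s<\min(\alpha_i,2)$, $y=\varepsilon B$, $x=\eta B$ and $v=B(\varepsilon B)^{2-s}EA_i^s$. The bound is $O(B^{-(s-1)\eta/\varepsilon})$.

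For (d), take $\eta<1-\lambda_i$ with $\eta B<b-1$, take $r>\alpha_i$, and choose $\varepsilon$ by (b). If $c$ is small, then by (1) no burst exceeds $\varepsilon B$ up to time $c/q_i$ with probability at least $3/4$. On that event, a busy period that reaches $b$ or lasts more than $B$ slots violates (b) from its starting time. A union bound over starting times completes the proof. ∎

## Appendix B: Auxiliary result 2

This result holds for every $\kappa\in[0,1]$.

**Proposition B.1.** *Suppose all stream queues are at least $h$, and let $k$ be any flow. With probability at least $c$, a level state with $Q_k=h$ is reached within $CT$ slots, and before any stream queue ends a slot below $h$.*

*Proof.* Until the state is level, only TCP flows below $h$ are served. These flows have had no loss since the start, because a loss would have left them at $h$ or above. By Observation 3.1(b), a level state is reached within $CT$ slots.

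If some stream is then at $h$, require that in the next slot a stream is served and every stream brings at least two packets. This has probability at least $c$. In either case we reach a moment, possibly just before the drops of a slot, at which all queues are at least $h$ and all stream queues exceed $h$.

From that moment on, let $\mathcal P$ be the set of queues above $h$, evaluated after arrivals. As long as $|\mathcal P|\le B-Nh$, no drop takes a queue to $h$ or below, and no member of $\mathcal P$ is served. So $\mathcal P$ can only grow, and the flows outside it are TCP flows without loss. Hence $|\mathcal P|>B-Nh$ holds within $CT$ slots.

When this first holds, all queues are at least $h$, because $\mathcal P$ grows only when a TCP flow is served at queue length $h$. The drops of that slot first bring all of $\mathcal P$ to $h+1$. They then take a uniformly chosen subset of $\mathcal P$, of size $|\mathcal P|-(B-Nh)\ge1$, down to $h$. The resulting state is level, and $Q_k=h$ with probability at least $1/N$. ∎

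## Appendix C: Auxiliary result 3

In the last two appendices, the assumptions of Theorem 4.3 hold. The constant $\theta$ and normal states are as in its proof, and $\Delta=\min_S|1-\lambda(S)|>0$. Part (b) below says that a stream is very unlikely to be displaced by the bursts of others.

**Proposition C.1.**

*(a) The stationary probability that the state is not normal is at most $Ce^{-cB}$.*

*(b) For every $r$ there is $\varepsilon\in(0,\theta)$ with the following property. Start from a normal state with $0<Q_i\le\varepsilon B$. With probability $1-O(B^{-r})$, the queue $Q_i$ stays at most $\theta B$ at all times before it empties or $i$ has a burst larger than $\varepsilon B$.*

*Proof.* (a) Use a two-sided stationary version. Suppose $S$ is infeasible and $Q_S(0)<b$. Let $-u$ be the last earlier time with $Q_S\ge h$. The set $S$ loses nothing in $(-u,0]$, so $A_S(-u,0]\le u-(h-b)$. Summing Proposition A.1(a) over $u$ gives the bound. If no such time exists, then $A_S(-u,0]\le u+b$ for all $u$, which has probability zero.

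(b) Choose an integer $J$ with $(J+1)(\min_k\alpha_k-1)>r$. Put
$$\Lambda=3+(2n+J)/\Delta,\qquad \eta=\theta\Lambda^{-(n+J+1)},$$
and take $\varepsilon\le\eta$ from Proposition A.1(b). With probability $1-O(B^{-r})$, that proposition holds for all streams, and the first $B$ slots contain at most $J$ big bursts. We work on this event.

Consider the $n+J+1$ disjoint intervals $(x,\Lambda x]$ with $x=\Lambda^l\eta B$ and $0\le l\le n+J$. One of them contains no initial stream queue length and no size of a big burst. Fix it, and note that $\Lambda x\le\theta B$. The set $S$ of streams with $Q_k(0)\le x$ contains $i$. It is feasible, because $Q_S(0)\le nx<b$.

Let $t\ge1$ be the first time at which $Q_i=0$, or $Q_i>\Lambda x$, or $i$ has a big burst, or $t=B$. In slots $1,\dots,t$, the queue served has at most $\Lambda x<b$ packets, so it belongs to a stream. A stream whose queue exceeds $\Lambda x$ is not served again in these slots.

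All $t$ services therefore go to packets of $S$ that were present initially or came in bursts of size at most $x$. Hence
$$t\le nx+Jx+\lambda(S)t+n\eta B,$$
which gives $t\le(\Lambda-3)x<B$. If $i$ has no big burst in slot $t$, then $Q_i(t)\le x+t+\eta B<\Lambda x$. The only remaining possibility is $Q_i(t)=0$. ∎

## Appendix D: Auxiliary result 4

Fix a feasible set $Z$. The $m=N-|Z|$ flows not in $Z$ are *outer*, and here we put $g=\lfloor B/m\rfloor$. An outer stream $j$ *fits* if $Z\cup\{j\}$ is feasible. For an integer constant $H$, put $H_Z=H$ if $Z\ne\emptyset$, and $H_\emptyset=0$. A state with $Q_Z=0$ is

- *$Z$-balanced* if all outer queues are at least $g-H_Z$;
- *$(Z,j)$-ready* if $j$ has a shortest outer queue.

**Proposition D.1.** *For a suitable $H$, each of the following transitions occurs within $CB$ slots. The probability is at least $c$ in (i)–(iii), and at least $cp_i$ in (iv).*

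*(i) From a normal state with $Q_k\le\theta B$ for all $k\in Z$, to a state that is $Z$-balanced or is $(Z,j)$-ready for some fitting $j$.*

*(ii) From a $Z$-balanced state to a $(Z,j)$-ready state, for any prescribed fitting $j$.*

*(iii) From a $(Z,j)$-ready state, where $j$ fits, to a state with $Q_{Z\cup\{j\}}=0$.*

*(iv) From a $Z$-balanced state to a $(Z\setminus\{i\})$-balanced state, for any prescribed $i\in Z$.*

*Proof of (i).* **1)** We first separate $Z$ from the outer flows. One of the $n+1$ intervals $(x,(n+1)x]$, with $x=(n+1)^l\theta B$ and $0\le l\le n$, contains no stream queue length. The set $S\supseteq Z$ of streams with queue at most $x$ is feasible, since $Q_S\le nx<b$.

By Proposition A.1(c), with probability tending to one the walk $A_S(0,u]-u$ stays at most $x$ and reaches $-nx$ within $CB$ slots. All flows outside $S$ then remain above $(n+1)x$, and $S$ is served until it is empty.

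If $S\ne Z$, the state is $(Z,j)$-ready for any $j\in S\setminus Z$, and $j$ fits. Otherwise we restart the clock, with $Q_Z=0$ and all outer queues above $2\theta B$.

**2)** Cut time into *rounds* at the zeros of $R_Z$. Let $U$ be two plus the number of packets that all streams bring during a round. The rounds are i.i.d. with finite mean length, and $EU<\infty$ by Wald's identity. Call a loss of an outer flow *early* if it leaves that queue below $g-H_Z$.

Stop at the first round boundary at which the target of (i) is reached or one of the following failures has occurred:

- (F1) the last round had $U>\theta B$;
- (F2) the last round contained an early loss;
- (F3) some outer queue is at most $\theta B$.

Rounds begun before stopping are *live*. In a live round with $U\le\theta B$, the first slot serves an outer flow and all other slots serve $Z$. The set $Z$ loses nothing, and $Q_Z=R_Z$.

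The flow served first in a live round is a TCP flow or a stream that does not fit. Write its queue as $g-d$, so that $d>H_Z$. This flow has had no loss since time $0$. Indeed, after a loss that is not early, a flow stays at or above $g-H_Z$ at the start of every later live round.

Let $\Psi(x)$ be the number of live rounds with $d\le x$. We claim that
$$E\Psi(x)\le Cx\qquad(x\ge1), \tag{7}$$
with $C$ independent of $H$. For rounds that serve a TCP flow, this is Observation 3.1(b) with $\kappa=0$.

Let $k$ be a stream that does not fit. If it is served in two such rounds, starting at times $s<t$, then $Q_{Z\cup\{k\}}\in[g-x,g]$ at both times. There is no loss in $Z\cup\{k\}$ between them, so
$$A_{Z\cup\{k\}}(s,t]\le t-s+x.$$
Take $s$ to be the first such time. For $t-s\ge2x/\Delta$, Proposition A.1(a) bounds the probability of this inequality by $e^{-c(t-s)}$. This proves (7).

**3)** All live rounds are counted by $\Psi(B)$. By (7) and Wald's identity, the mean time to stopping is at most $CB$. Failure (F1) has probability at most $CB\,P(U>\theta B)$, which tends to zero because $EU<\infty$.

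In the absence of (F1), failure (F3) can only concern a stream $k$ that does not fit and has had no loss. It requires $A_{Z\cup\{k\}}(0,t]\le t-\theta B$ for some $t$. This has probability at most $Ce^{-cB}$.

Failure (F2) is impossible for $Z=\emptyset$, by Observation 3.1(a). Let $Z\ne\emptyset$, and consider an early loss in a live round with $U\le\theta B$. At the end of that slot, the buffer is full and all outer queues are at most $g$. The set $Z$ and the flow served first in the round together hold at most $g-d+U$ packets. Hence $B\le mg-d+U$, and so $U\ge d>H$.

Since $U$ is independent of the past at the start of its round, (7) bounds the probability of this failure by
$$\sum_{x>H}P(U=x)\,E\Psi(x)\le C\,E[U;U>H].$$
Choose $H$ so that this is at most $1/4$ for every $Z$. Markov's inequality for the stopping time now proves (i).

*Proof of (ii).* For $Z=\emptyset$ this is Proposition B.1. Otherwise take $i\in Z$ and a fixed integer $z\ge N(H+3)$ with $P(A_i=z)>0$. Require that in the next slot $i$ brings $z$ packets and the other streams bring none.

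Before the drops, every outer queue is at least $g-H-1$, which exceeds $y=\lfloor(B-z)/m\rfloor$. The drops bring all outer queues to $y+1$, and then take a uniformly chosen nonempty subset of fixed size to $y$. So $j$ ends at $y$ with probability at least $1/N$.

Require next that no stream has arrivals for $z$ slots. Stream $i$ empties, and no other queue changes. The state is then $(Z,j)$-ready.

*Proof of (iii).* Let $y=Q_j$, so that $my\le B$. We may assume $y\ge1$. Require that $j$ is served in the first slot and that $Z\cup\{j\}$ has no arrival in it. Require also that the walk $A_{Z\cup\{j\}}(1,1+u]-u$ never exceeds $0$ and reaches $-B$ within $CB$ slots. By Proposition A.1(c), these events have joint probability at least $c$.

By induction, until $Z\cup\{j\}$ is empty we have $Q_{Z\cup\{j\}}\le y-1$, and all other queues are at least $y$. Indeed, these bounds give the next service to $Z\cup\{j\}$, so the first bound persists. A loss that left a queue below $y$ would force all queues to be at most $y$. The total would then be at most $my-1<B$, contrary to Observation 3.1(a). So $Z\cup\{j\}$ is served in every slot until it empties.

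*Proof of (iv).* Here $m+1\le N$. Put $\gamma=1/(4N^2)$. Let $\sigma$ be the first time at which $Q_Z>\gamma B$, capped at $\lfloor\gamma B\rfloor$.

Before $\sigma$, an outer flow is served at most $\gamma B$ times, and a loss leaves it with at least $(B-\gamma B)/m-1$ packets. Every outer queue is therefore at least
$$\frac Bm-2\gamma B-H-1\ge\frac B{m+1}+1.$$
Hence $Q_Z=R_Z$ before $\sigma$. By Proposition A.1(c), the expected number of times $t<\sigma$ with $Q_Z(t)=0$ is at least $cB$.

At each such time, with conditional probability at least $cq_i$, the next slot brings more than $B$ packets of $i$ and none of $Z\setminus\{i\}$. These events are disjoint, since each implies $\sigma=t+1$. One of them therefore occurs with probability at least $cp_i$.

After that slot, $Q_{Z\setminus\{i\}}=0$. Each of the other $m+1$ queues is at least $\lfloor B/(m+1)\rfloor$: by the bound above if it had no loss, and by Observation 3.1(a) if it had one. The state is $(Z\setminus\{i\})$-balanced. ∎
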